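# ReBS: Reshuffled Block-Wise Training at the Full-Parameter Rate under Max-Norm Smoothness, and the Price of a Deterministic Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-wise optimizers such as BAdam and DECA fit full-parameter training into limited memory by updating one of $B$ parameter blocks at a time. They are analyzed in the Euclidean norm, although the normalized steps of Adam, signSGD and Muon are adapted to a norm that takes the maximum over blocks. We study non-convex losses that are $L$-smooth in such a norm and have initial gap $\Delta$. Put $K=L\Delta/\varepsilon^2$. Full-parameter steepest descent reaches dual gradient norm $\varepsilon$ with $O(BK)$ block gradients, whereas the standard block-coordinate analysis guarantees only $O(B^2K)$. We show that the block order decides between these rates.

Our method, ReBS, takes one normalized step per block in a freshly shuffled order. It needs $O(BK)$ exact block gradients and only block-sized state. With bounded-variance noise on a static network of diameter $D$, it has linear speedup and uses $O((B+D)K)$ rounds of block-sized messages, with no bound on data heterogeneity.

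Conversely, let $K$ exceed a constant multiple of $\log B$. Every deterministic method that stores gradients for at most $m$ blocks, and moves only downhill with respect to them, needs $\Omega(B^2K/(m\log B))$ block gradients in the worst case. This holds however the method adapts its order and step sizes, and it is tight up to the logarithm. With $m=1$, it applies to DECA with exact gradients and identical clients, for all hyperparameters.

## 1 Introduction

Gradients and optimizer state dominate the memory needed for *full-parameter fine-tuning* (FPFT) of large language models. BAdam [1] reduces this cost by splitting the model into $B$ blocks and keeping state only for the active block. DECA [2] carries the idea to peer-to-peer networks with non-IID data. Its clients visit the blocks in a fixed cycle and restart Adam at every visit. The question behind both methods is whether this saving slows down optimization.

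The answer depends on the geometry. After a restart, the first step of Adam is a sign step, which is steepest descent in $\ell_\infty$. Muon is steepest descent for the spectral norm of each layer. Several explanations of the success of these optimizers therefore measure smoothness in a *maximum over blocks* of block norms [3–7]. In this geometry, full-parameter steepest descent needs $O(K)$ gradients, where $K=L\Delta/\varepsilon^2$. That amounts to $O(BK)$ block gradients.

The standard theory of block methods does not recover this rate. Bounding the decrease of each step separately, as in [8], gives $O(B\sum_kL_k\Delta/\varepsilon^2)$ block gradients, where $L_k$ is the smoothness constant of block $k$. Every $L_k$ can be of order $L$. For example, $\log\sum_k e^{x_k}$ is $1$-smooth in $\ell_\infty$ and has $L_k=1/4$ for all $k$. The guarantee is then $O(B^2K)$, and passing through the Euclidean norm loses the same factor.

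In this paper we show that this loss is avoidable with a random order, and unavoidable for a broad class of deterministic methods. Our contributions are as follows.

- We propose **ReBS** (*reshuffled block steepest descent*). Under max-norm smoothness it attains the full-parameter rate with block-sized state. The guarantee extends to bounded-variance noise and to static networks with arbitrarily heterogeneous clients.
- We determine, up to a factor $\log B$ and for $K\gtrsim\log B$, the complexity of deterministic *downhill* methods with state for $m$ blocks (Definition 4.6). This class permits any history-dependent choice of blocks, step sizes and preconditioners. The result holds for all block norms and block dimensions.
- We show that the randomness must be renewed. For $\ell_\infty$ blocks and large $B$, ReBS with the same step size can cycle forever if it reuses one random permutation.

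| Method (one client, exact gradients) | Blocks of state | Block gradients |
|---|---|---|
| Full-parameter steepest descent | $B$ | $O(BK)$ |
| Random block descent, standard analysis | $1$ | $O(B^2K)$ |
| **Best deterministic downhill method** | $m$ | $\Omega\big(\frac{B^2K}{m\log B}\big)$ and $O\big(\frac{B^2K}{m}\big)$ |
| **ReBS** | $1$ | $O(BK)$ |

Sec. 2 describes the model and Sec. 3 the algorithm. Sec. 4 states the results, Sec. 5 discusses related work, and Sec. 6 concludes. All proofs are in the appendices.

## 2 System Model and Preliminaries

There are $N$ clients on a fixed connected graph of diameter $D$. Client $i$ samples from a distribution $\mathcal D_i$, and the clients jointly minimize

$$
f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\mathbb E_{\zeta\sim\mathcal D_i}F(x;\zeta).
$$

They start from a common point $x^0$ and share a source of random bits. In one round, a client may send a block-sized message to each neighbor.

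Write $x=(x_1,\dots,x_B)$ with $x_k\in\mathbb R^{d_k}$. Block $k$ has an arbitrary norm $\|\cdot\|_k$, with dual $\|\cdot\|_{k,*}$. The norm on the model and its dual are

$$
\|x\|=\max_k\|x_k\|_k,\qquad \|g\|_*=\sum_k\|g_k\|_{k,*}.
$$

A point is *$\varepsilon$-stationary* if $\|\nabla f(x)\|_*\le\varepsilon$.

Let $\operatorname{dir}_k(g)$ be a maximizer of $\langle g,u\rangle$ over $\|u\|_k\le1$, with $\operatorname{dir}_k(0)=0$. For $\ell_\infty$ it is $\operatorname{sign}(g)$, and for the spectral norm it is the polar factor of $g$. Our unit of work is one *block gradient*, that is, one evaluation of $\nabla_kF$, or of $\nabla_kf$ in the exact case.

Two features of this geometry drive our results.

- **One block can disturb many.** Moving a single block by $\eta$ may change the gradient by $L\eta$ in the dual norm. A typical block carries only $\varepsilon/B$ of a gradient of norm $\varepsilon$. One move can therefore erase the gradients of about $BL\eta/\varepsilon$ blocks.
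- **Disturbances do not accumulate.** Moving every block by $\eta$ also changes the gradient by at most $L\eta$. For $\eta\ll\varepsilon/L$, most of the gradient stays intact throughout a pass.

## 3 Our Algorithm

### 3.1 Overview

A loss can spend its disturbance $L\eta$ on exactly the blocks that a predictable method will visit next. If the next block is drawn after the current point has been fixed, it receives only its average share.

ReBS exploits this. Each *epoch* visits the blocks in a new uniformly random order and moves each once, by $\eta\asymp\varepsilon/L$. This is about $B$ times the length that the descent lemma certifies for a typical single block. Individual steps may increase the loss, so we analyze an epoch as a whole.

### 3.2 Algorithm Design

Fix a breadth-first spanning tree of height $h\le D$, rooted at any client. Block gradients are summed on the way up the tree, and normalized directions travel down. Successive blocks are pipelined.

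> **Algorithm 1: ReBS** (client $i$, at depth $\delta_i$)
>
> **Input:** $x^0$, number of epochs $T$, step size $\eta$, batch size $b$.
>
> For each epoch $t=0,\dots,T-1$, draw a fresh shared uniform permutation $\pi$ of the blocks. Then, in rounds $r=1,\dots,B+2h$:
>
> 1. Let $s=r-h+\delta_i$. If $1\le s\le B$, average $b$ fresh stochastic gradients of block $\pi(s)$ at the current local model. Add the sums that the children sent in the previous round. Send the result $g$ to the parent or, at the root, set $u_s=\operatorname{dir}_{\pi(s)}(g)$.
> 2. Let $s'=r-h-\delta_i$. If $1\le s'\le B$, subtract $\eta u_{s'}$ from block $\pi(s')$ and forward $u_{s'}$ to the children.

All clients hold the same model $x^t$ at the start of epoch $t$. Within an epoch their models differ. When client $i$ evaluates block $\pi(s)$, it has applied exactly the updates with $s'<s-2\delta_i$. In particular, its model does not depend on which of the remaining blocks is $\pi(s)$.

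ReBS differs from DECA in three ways. It redraws the order in every epoch. It accumulates samples before moving, rather than taking many steps on one block. It normalizes after aggregation.

## 4 Analysis

**Assumption 4.1 (Max-norm smoothness).** For all $i,x,y$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|$. Moreover, $f(x^0)-\inf f\le\Delta$.

**Assumption 4.2 (Noise).** Stochastic gradients are unbiased and use independent samples. Each block has an inner-product norm $|\cdot|_k\ge\|\cdot\|_{k,*}$ such that

$$
\mathbb E_{\zeta\sim\mathcal D_i}|\nabla_kF(x;\zeta)-\nabla_kf_i(x)|_k^2\le\sigma_k^2\quad\text{for all }i,x.
$$

We write $\sigma=\sum_k\sigma_k$.

For an $\ell_\infty$ block whose coordinates have variances at most $v_j^2$, this holds with $\sigma_k=\sum_jv_j$ and $|g|_k^2=\sigma_k\sum_jg_j^2/v_j$. Neither the gradients nor the differences between clients are assumed bounded.

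**Theorem 4.3.** Under Assumptions 4.1 and 4.2, for all $\eta>0$ and $T,b\ge1$, ReBS satisfies

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|_*\le\frac{2\Delta}{\eta T}+17L\eta+\frac{4\sigma}{\sqrt{Nb}}.
$$

The right-hand side does not depend on $B$ or on the dimension, except through the constants in the assumptions.

**Corollary 4.4.** Let $K=L\Delta/\varepsilon^2\ge1$. Take $\eta=\varepsilon/(51L)$, $T=\lceil306K\rceil$ and $b=\max\{1,\lceil144\sigma^2/(N\varepsilon^2)\rceil\}$. A uniformly chosen $\hat x\in\{x^0,\dots,x^{T-1}\}$ satisfies $\mathbb E\|\nabla f(\hat x)\|_*\le\varepsilon$. The cost is

$$
O\Big(BK\Big(1+\frac{\sigma^2}{N\varepsilon^2}\Big)\Big)\ \text{block gradients per client},\qquad O((B+D)K)\ \text{rounds}.
$$

When $N=1$ or $\sigma^2\ge N\varepsilon^2$, the total number of block gradients cannot be improved in the worst case over block norms.

**Proposition 4.5.** Let the block norms be Euclidean, the block dimensions large enough, and $K$ larger than an absolute constant. Suppose a randomized algorithm guarantees $\mathbb E\|\nabla f(\hat x)\|_*\le\varepsilon$ under Assumptions 4.1 and 4.2. Then it needs $\Omega(BK(1+\sigma^2/\varepsilon^2))$ block gradients in total, even with unlimited memory.

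We now turn to deterministic methods, with one client and exact gradients. From here on, $x^t$ denotes the iterate after $t$ block steps.

**Definition 4.6 (Downhill method with state for $m$ blocks).** The method maintains a set $C$ of blocks, initially empty. At step $t$ it does the following.

1. It selects a block $k_t$, adds it to $C$, and discards other blocks from $C$ so that $|C|\le m$.
2. It receives $f(x^t)$ and $\nabla_{k_t}f(x^t)$.
3. It adds a vector $p_t$ to block $k_t$.

The *stored gradients* of a block are those received since it last entered $C$. We require that

$$
\text{if the stored gradients of block }k_t\text{ are all nonnegative multiples of a vector }w,\text{ then }\langle w,p_t\rangle\le0. \tag{1}
$$

In particular, $p_t=0$ when all stored gradients vanish. Apart from (1), every choice may depend arbitrarily on the entire history.

Let $M$ be any nonnegative combination of stored gradients. Condition (1) holds for $p_t=-\gamma\operatorname{dir}_{k_t}(M)$ with $\gamma\ge0$. It also holds for $p_t=-AM$ with any positive semidefinite $A$, even one built from discarded gradients. Thus block-wise momentum SGD, Adam, signSGD and Muon without weight decay all qualify. So does ReBS, with $m=1$, for each outcome of its random choices.

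For $n\ge1$, put $\Lambda_n=96e^2\max\{2,\ln n\}$.

**Theorem 4.7.** Fix $B\ge2$, $1\le m\le B$, and any block dimensions and norms.

**(a)** Let $K\ge128\Lambda_B$. For every deterministic downhill method with state for $m$ blocks, there is an $f$ satisfying Assumption 4.1 on which

$$
\|\nabla f(x^t)\|_*\ge2\varepsilon\qquad\text{for all }t\le\frac{B^2K}{224\,\Lambda_B\,m}.
$$

**(b)** Some deterministic downhill method with state for $m$ blocks reaches an $\varepsilon$-stationary iterate within $24B^2K/m$ steps, on every $f$ satisfying Assumption 4.1.

A deterministic downhill method therefore needs state for $\Omega(B/\log B)$ blocks to match what ReBS achieves with one.

**Corollary 4.8.** Run DECA [2] with identical clients, a common initial point and exact gradients, taking its normalized discrepancy to be zero when the block does not move. Let $B\ge2$ and $K\ge128\Lambda_B$. For every choice of hyperparameters, it needs $\Omega(B^2K/\log B)$ inner steps to reach an $\varepsilon$-stationary iterate on some $f$ satisfying Assumption 4.1. The same holds for BAdam without weight decay under any deterministic block order.

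Drawing a random order once does not repair the problem.

**Proposition 4.9.** Let $B\ge2$, let every block be $\mathbb R^{B+1}$ with the $\ell_\infty$ norm, and put $d=B(B+1)$. Suppose that $K\ge8\Lambda_d$ and $\eta\ge2\Lambda_d\varepsilon/(LB)$. Modify ReBS, with one client and exact gradients, to reuse its first permutation in all epochs. There is an $f$ satisfying Assumption 4.1 on which, for every permutation, all iterates have $\|\nabla f\|_*\ge2\varepsilon$.

The step size of Corollary 4.4 satisfies this condition on $\eta$ once $B$ exceeds an absolute constant.

**Scope.** Theorem 4.7(a) does not cover methods that violate (1), such as those with weight decay or backtracking. A method that keeps a compressed direction for every block, even one sign per parameter, has $m=B$. All our results are worst-case statements about block gradients, and we report no experiments.

## 5 Related Work

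**Block methods.** Randomized block descent is classically analyzed through block smoothness constants [8], and cyclic descent through Euclidean constants [9, 10]. Drop-Muon [11] analyzes normalized updates of random subsets of layers under layer-wise smoothness. Sidford and Tian [12] obtain fast coordinate methods for $\ell_\infty$ regression by exploiting the local smoothness of that objective. To our knowledge, the rate $O(BK)$ with block-sized state was not known for general max-norm smooth losses.

Sun and Ye [10] separate cyclic from randomized coordinate descent on quadratics, and ask whether a gap exists for all deterministic coordinate methods. Theorem 4.7 gives a gap for all deterministic selection rules, in a different geometry and subject to (1).

**Non-Euclidean and decentralized training.** The descent inequality for simultaneous normalized updates is standard [3, 4, 7, 13]. Tao et al. [14] study the complexity of full-parameter signSGD under $\ell_\infty$ smoothness. Near-optimal decentralized methods in Euclidean geometry appear in [15, 16], and limited bandwidth is studied in [17]. Pipelined aggregation on a tree is classical.

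**Techniques.** Using the independence of a random index from a perturbed iterate is familiar from asynchronous optimization [18]. Our lower bound is a resisting-oracle argument [19] followed by smooth interpolation, a combination also used in [20]. Lemma B.1 is a special case of the extension theory of Azagra and Mudarra [21], and we follow their envelope argument. Proposition 4.5 is a direct-sum consequence of [22, 23]. The new ingredients are the epoch-level analysis in Appendix A and the adversary in Appendix B.

## 6 Conclusion

Under max-norm smoothness, block-wise training with a fresh random order needs no more block gradients than full-parameter steepest descent, up to a constant. The guarantee survives noise, network delay and arbitrary heterogeneity. Deterministic downhill methods with state for $m$ blocks lose a factor between $B/(m\log B)$ and $B/m$, up to constants. It remains open whether the logarithm is necessary, and whether uphill steps can help a deterministic method.

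## Appendix A Proof of Theorem 4.3

### A.1 Preliminary Lemma

**Lemma A.1.** If $u=\operatorname{dir}_k(\hat g)$, then for every $g$,

$$
\langle g,u\rangle\ge\|g\|_{k,*}-2\min\{\|g\|_{k,*},\ \|\hat g-g\|_{k,*}\}.
$$

*Proof.* Since $\|u\|_k\le1$, we have $\langle g,u\rangle\ge-\|g\|_{k,*}$. Also,

$$
\langle g,u\rangle\ge\|\hat g\|_{k,*}-\|\hat g-g\|_{k,*}\ge\|g\|_{k,*}-2\|\hat g-g\|_{k,*}.\qquad\square
$$

### A.2 Proof Details

We compare every direction in an epoch with the gradient at the start of that epoch. Condition on the starting point $x$. Put $G=\nabla f(x)$, and let $x^+$ be the point at the end of the epoch.

**One epoch as one step.** Each block moves once, so $\|x^+-x\|\le\eta$. Smoothness gives

$$
f(x^+)\le f(x)-\eta\sum_{s=1}^B\langle G_{\pi(s)},u_s\rangle+\frac{L\eta^2}{2}. \tag{2}
$$

**Drift.** Let $y_{i,s}$ be the model at which client $i$ evaluates block $\pi(s)$. Then $\|y_{i,s}-x\|\le\eta$. Let $\mathcal F_s$ be generated by $\pi(1),\dots,\pi(s-1)$ and the samples used for those blocks. Every $y_{i,s}$ is $\mathcal F_s$-measurable, and so is

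$$
E_s=\frac1N\sum_i\big(\nabla f_i(y_{i,s})-\nabla f_i(x)\big).
$$

Assumption 4.1 gives $\|E_s\|_*\le L\eta$. Given $\mathcal F_s$, the block $\pi(s)$ is uniform among $B-s+1$ blocks. Since the dual norm is a sum over blocks,

$$
\mathbb E\big[\|(E_s)_{\pi(s)}\|_{\pi(s),*}\mid\mathcal F_s\big]\le\frac{L\eta}{B-s+1}. \tag{3}
$$

**Noise.** The sum at the root, divided by $N$, is

$$
\hat g_s=G_{\pi(s)}+(E_s)_{\pi(s)}+\xi_s.
$$

Given $\mathcal F_s$ and $\pi(s)=k$, the vector $\xi_s$ averages $Nb$ independent centered errors. Hence its expected dual norm is at most $(\mathbb E|\xi_s|_k^2)^{1/2}\le\sigma_k/\sqrt{Nb}$. Summing over the epoch gives

$$
\sum_s\mathbb E\|\xi_s\|_{\pi(s),*}\le\frac{\sigma}{\sqrt{Nb}}. \tag{4}
$$

**Alignment.** The direction $u_s$ maximizes $\langle\hat g_s,u\rangle$ over the unit ball, so Lemma A.1 applies. We split the epoch in two.

For $s\le B-\lfloor B/4\rfloor$, use the second term of the minimum. Here $B-s+1>B/4$. By (3) and (4), these terms sum in expectation to at most $4L\eta+\sigma/\sqrt{Nb}$.

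For the last $\lfloor B/4\rfloor$ positions, use the first term. Each $\pi(s)$ is marginally uniform, so these terms sum in expectation to at most $\|G\|_*/4$.

Together,

$$
\mathbb E\sum_s\langle G_{\pi(s)},u_s\rangle\ge\frac12\|G\|_*-8L\eta-\frac{2\sigma}{\sqrt{Nb}}.
$$

**Summation.** Substituting into (2) yields

$$
\|G\|_*\le\frac2\eta\big(f(x)-\mathbb Ef(x^+)\big)+17L\eta+\frac{4\sigma}{\sqrt{Nb}}.
$$

Taking expectations and averaging over epochs proves Theorem 4.3.

With the parameters of Corollary 4.4, each of the three terms in the theorem is at most $\varepsilon/3$. An epoch costs $Bb$ block gradients per client and at most $B+2D$ rounds. This proves the corollary. $\square$

## Appendix B Proof of Theorem 4.7

### B.1 Preliminary Lemma

The next lemma lets us prescribe a loss only at the points that a method visits.

**Lemma B.1 (Interpolation).** Take finitely many triples $(z^i,\phi^i,g^i)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$ with $\|g^i\|_1\le2$. Suppose that for all $i,j$, with $r=\|z^i-z^j\|_\infty$,

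$$
\|g^i-g^j\|_1\le6r,\qquad|\phi^i-\phi^j-\langle g^j,z^i-z^j\rangle|\le6r^2. \tag{5}
$$

Then there is a differentiable $\Phi:\mathbb R^n\to\mathbb R$ with $\Phi(z^i)=\phi^i$ and $\nabla\Phi(z^i)=g^i$ for all $i$, such that

$$
\Phi\ge\min_i\phi^i-1,\qquad\|\nabla\Phi(x)-\nabla\Phi(y)\|_1\le\Lambda_n\|x-y\|_\infty.
$$

*Proof.* Let $p=\max\{2,\ln n\}$, so that $\|v\|_\infty\le\|v\|_p\le e\|v\|_\infty$. Write

$$
\mathrm d_v^2\psi(x)=\psi(x+v)+\psi(x-v)-2\psi(x).
$$

For $p\ge2$, the uniform smoothness inequality [24] states that $\|x+v\|_p^2+\|x-v\|_p^2\le2\|x\|_p^2+2(p-1)\|v\|_p^2$. Define

$$
A_i(x)=\phi^i+\langle g^i,x-z^i\rangle,\qquad U_i^\pm(x)=A_i(x)\pm24\|x-z^i\|_p^2.
$$

With $M=24e^2p$, we get $\mathrm d_v^2U_i^+\le2M\|v\|_\infty^2$ and $\mathrm d_v^2U_i^-\ge-2M\|v\|_\infty^2$.

Fix $x$, and put $\alpha=\|x-z^i\|_\infty$ and $\beta=\|x-z^j\|_\infty$. By (5) and $r\le\alpha+\beta$,

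$$
A_i(x)-A_j(x)\le6r^2+6r\alpha\le12(\alpha+\beta)^2\le24(\alpha^2+\beta^2).
$$

Thus $U_i^-\le U:=\min_jU_j^+$ for all $i$. Choosing the minimizing $j$ at $x$ shows that $\mathrm d_v^2U\le2M\|v\|_\infty^2$. Also $U\ge\min_j\phi^j-1$, because $24\beta^2-2\beta\ge-1$.

Let $\mathcal S$ be the set of functions $\psi\le U$ such that $\mathrm d_v^2\psi(x)\ge-2M\|v\|_\infty^2$ for all $x,v$. It contains every $U_i^-$ and the constant $\min_j\phi^j-1$. Its pointwise supremum $\Phi$ also belongs to $\mathcal S$.

For fixed $v$, the function

$$
x\mapsto\tfrac12\big(\Phi(x+v)+\Phi(x-v)\big)-M\|v\|_\infty^2
$$

satisfies the same lower bound on second differences. It is at most $U$, by the bound on $\mathrm d_v^2U$. It therefore lies in $\mathcal S$ and is at most $\Phi$. We conclude that

$$
|\mathrm d_v^2\Phi(x)|\le2M\|v\|_\infty^2\quad\text{for all }x,v.
$$

The function $\Phi+M\|\cdot\|_2^2$ is midpoint convex and locally bounded, so $\Phi$ is continuous. The Hessian $H$ of any mollification of $\Phi$ satisfies $|v^\top Hv|\le2M\|v\|_\infty^2$. By polarization, $|u^\top Hv|\le4M\|u\|_\infty\|v\|_\infty$. Passing to the limit by the Arzelà–Ascoli theorem shows that $\Phi$ is differentiable, with a gradient that is $4M=\Lambda_n$-Lipschitz from $\ell_\infty$ to $\ell_1$.

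Finally, $U_i^-\le\Phi\le U_i^+$ gives the prescribed value and gradient at $z^i$. $\square$

### B.2 Proof of the Lower Bound

The adversary starts from a linear loss with slope $-1/B$ in each block. When the method moves a block by $a$, it gains $a/B$, but about $aB$ of its later queries return zero. The gain per query is thus about $1/B^2$, or $m/B^2$ with $m$ stored blocks. Newly hidden blocks replace previously hidden ones in a way that keeps the gradient Lipschitz at all scales.

**Reduction to $\mathbb R^B$.** Choose $w_k$ with $\|w_k\|_{k,*}=1$, and set

$$
\lambda=4\varepsilon,\qquad\mu=\frac{\lambda\Lambda_B}{L},\qquad z_k(x)=\frac{\langle w_k,x_k-x_k^0\rangle}{\mu}.
$$

We construct $f(x)=\lambda\mu\,\Phi(z(x))$. Then $\nabla_kf=\lambda(\partial_k\Phi)w_k$ and $\|\nabla f\|_*=\lambda\|\nabla\Phi\|_1$. Since $\|z(x)-z(y)\|_\infty\le\|x-y\|/\mu$, the function $f$ is $L$-smooth whenever $\nabla\Phi$ is $\Lambda_B$-Lipschitz from $\ell_\infty$ to $\ell_1$.

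We simulate the method for $Q=\lfloor B^2K/(224\Lambda_Bm)\rfloor$ steps. Each gradient answer is either *open*, meaning $-\lambda w_k/B$, or zero. By (1), the points $z^t=z(x^t)$ satisfy

$$
z^{t+1}=z^t+a_te_{k_t},\qquad a_t\ge0.
$$

Moreover, $a_t=0$ unless block $k_t$ has received an open answer since it last entered $C$.

**The adversary.** It has $\lfloor B/2\rfloor$ numbered slots, initially empty, and it divides the steps into phases. Each phase has a fixed set $P$ of blocks and counters $c_1,\dots,c_B,j$ that start at zero. Its current *quota* is

$$
q=\min\{\lfloor B/2\rfloor,\ \max_kc_k\}.
$$

Before the first step, $P=\emptyset$ and all counters are zero. A query of block $k$ is answered by the first applicable rule.

1. If $k\in P$, answer open.
2. If $j<q$, increase $j$ by one, overwrite slot $j$ with $k$, and answer zero.
3. If $k$ occupies a slot, answer zero.
4. Otherwise, answer open and begin a new phase with this step, replacing $P$ by $(P\cup\{k\})\cap C$.

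After the method moves, add $\lfloor Ba_t\rfloor$ to $c_{k_t}$.

Rule 4 ensures $|P|\le m$. A block belongs to $P$ when it receives an open answer, and it stays in $P$ for as long as it stays in $C$. Hence only blocks of $P$ move during a phase. A new phase can begin only when $j=q$. Therefore

$$
\text{every phase except possibly the last has at least as many steps as its final quota.} \tag{6}
$$

**Gradients.** Say that a phase *claims* slot $i$ at the step after which its quota is first at least $i$. We backdate the contents of the slot as follows. From the next iterate until a later phase claims it, slot $i$ is regarded as holding the block that the claiming phase writes into it. It is regarded as empty if the simulation ends before that write.

Let $H^t$ be the set of blocks held at $z^t$ under this convention. Define

$$
g_k^t=\begin{cases}0,&k\in H^t,\\-1/B,&k\notin H^t.\end{cases}
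$$

Then $1/2\le\|g^t\|_1\le1$.

These gradients agree with all the answers. Under rule 2, the slot has already been claimed, so $k_t\in H^t$. Under rules 3 and 4, all claimed slots have been filled, so the actual contents of the slots equal $H^t$.

For rule 1, we need $P\cap H^t=\emptyset$ throughout a phase, including at its final iterate. This holds at the start of the phase, by induction and rule 4. It is preserved because rule 2 writes only blocks outside $P$. In particular,

$$
a_t>0\quad\Longrightarrow\quad k_t\notin H^t. \tag{7}
$$

**Values.** Call step $t$ *void* if $a_t\ge m/B$ and $c_{k_t}\ge B$ after the step. Put $\phi^0=0$ and

$$
\phi^{t+1}=\begin{cases}\phi^t,&\text{if step }t\text{ is void},\\\phi^t-a_t/B,&\text{otherwise}.\end{cases}
$$

The number $\phi^t$ depends only on earlier steps, so the adversary can report $f(x^t)=\lambda\mu\phi^t$.

**Compatibility.** Fix $s<t$ and put $r=\|z^t-z^s\|_\infty$. Call steps $s,\dots,t-1$ the *window*. Since all moves are nonnegative, each block moves by a total of at most $r$ in the window.

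Let $I$ be the set of slots claimed in the window. The quota of the phase containing step $s$ grows by at most $Br$ in the window. Each later phase starts from zero, so within the window it claims only slots numbered at most $Br$. Hence $|I|\le2Br$, and

$$
\|g^t-g^s\|_1\le\frac{2|I|}{B}\le4r. \tag{8}
$$

Let $V$ be the sum of $a_\tau/B$ over the void steps $\tau$ in the window. Then

$$
\phi^t-\phi^s-\langle g^s,z^t-z^s\rangle=V-\frac1B\sum_{k\in H^s}(z_k^t-z_k^s). \tag{9}
$$

By (7), a block of $H^s$ that moves in the window must have occupied a slot of $I$ at time $s$. There are at most $2Br$ such blocks. The subtracted term in (9) therefore lies in $[0,2r^2]$.

We claim that $0\le V\le r^2$.

- If $r\ge1$, then $V\le r\le r^2$.
- If $r<1$, the counters of any phase that starts in the window stay below $B$ within it. All void steps in the window therefore belong to the phase containing $s$. At most $m$ blocks move in that phase, so $V\le mr/B$. If there is any void step, then $r\ge m/B$, and so $V\le r^2$.

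Thus (9) has absolute value at most $2r^2$. By (8), the same expression with $s$ and $t$ exchanged has absolute value at most $6r^2$. The triples $(z^t,\phi^t,g^t)$ satisfy (5).

**Total decrease.** Consider a phase with $n$ steps and final quota $q$. Its steps with $a_t<m/B$ have total length at most $mn/B$.

Every other non-void step satisfies $a_t\le2\lfloor Ba_t\rfloor/B$ and leaves its counter below $B$. For one block $k$, with final counter $c_k$, such steps have total length at most

$$
\frac{2\min\{c_k,B\}}{B}\le\frac{6q}{B},
$$

where we used $B\le3\lfloor B/2\rfloor$. At most $m$ blocks move, so $\phi$ falls by at most $m(n+6q)/B^2$ during the phase.

Apply (6) to all phases but the last, and use $q\le B/2$ for the last. This gives

$$
\min_{t\le Q}\phi^t\ge-\frac{7mQ}{B^2}-3.
$$

**Completion.** Let $\Phi$ be given by Lemma B.1. Then $f$ is $L$-smooth. Since $\lambda\mu=16\Lambda_B\Delta/K$,

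$$
f(x^0)-\inf f\le\frac{16\Lambda_B\Delta}{K}\Big(\frac{7mQ}{B^2}+4\Big)\le\frac\Delta2+\frac\Delta2=\Delta.
$$

The function $f$ reproduces every answer, so the deterministic method follows the simulated trajectory on $f$. Along it, $\|\nabla f(x^t)\|_*\ge\lambda/2=2\varepsilon$ for all $t\le Q$. This proves part (a). $\square$

### B.3 Proof of the Upper Bound

Partition the blocks into $J=\lceil B/m\rceil$ groups of size at most $m$, and visit the groups cyclically. On each visit, first query all blocks of the group without moving. Then move each by $-\eta\operatorname{dir}_k$ of the gradient just obtained. This method satisfies (1), and one cycle takes $2B$ steps.

Consider a cycle from $x$ to $x^+$. All its points are within $\eta$ of $x$. So the sum of the dual norms observed for a group is at least the corresponding sum at $x$, minus $L\eta$. Applying the descent inequality to each group and summing gives

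$$
f(x^+)\le f(x)-\eta\|\nabla f(x)\|_*+\tfrac32JL\eta^2.
$$

Take $\eta=\varepsilon/(3JL)$. Any cycle that starts with $\|\nabla f(x)\|_*>\varepsilon$ lowers $f$ by more than $\varepsilon^2/(6JL)$. An $\varepsilon$-stationary iterate is therefore reached within $6JK$ cycles, which is at most $24B^2K/m$ steps. This proves part (b). $\square$

## Appendix C Additional Theoretical Analysis

### C.1 Proof of Proposition 4.5

We use the following distributional statement, established in the proofs of [22, Theorem 2] and [23, Theorem 3]. There are constants $c_0,c_1>0$ such that, for $\varepsilon'\le c_1\sqrt{L\Delta}$, some distribution over functions $\psi$ and gradient oracles in high dimension has these properties:

- Each $\psi$ is $L$-smooth in the Euclidean norm, with $\psi(0)-\inf\psi\le\Delta$.
- The oracle is unbiased and has variance at most $\sigma^2$.
- Any randomized algorithm making at most $c_0L\Delta\varepsilon'^{-2}(1+\sigma^2/\varepsilon'^2)$ queries returns a point with $\|\nabla\psi\|_2>\varepsilon'$ with probability at least $1/2$.

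Draw $\psi_1,\dots,\psi_B$ independently from this distribution, with $\varepsilon'=8\varepsilon$. Give every client the loss $f(x)=B^{-1}\sum_k\psi_k(x_k)$, and let $x^0=0$. Both assumptions hold, with $\sigma_k=\sigma/B$.

Suppose an algorithm uses $Q$ block gradients and achieves $\mathbb E\|\nabla f(\hat x)\|_*\le\varepsilon$. Plant a given random instance $\psi$ in a uniformly random block $k$, and simulate the other blocks. The expected number of queries to $\psi$ is at most $Q/B$, and $\mathbb E\|\nabla\psi(\hat x_k)\|_2\le\varepsilon$.

Stop the simulation if it would exceed $4Q/B$ queries to $\psi$. By Markov's inequality, it returns an $8\varepsilon$-stationary point of $\psi$ with probability at least $1-1/4-1/8>1/2$. Hence $4Q/B=\Omega(K(1+\sigma^2/\varepsilon^2))$. $\square$

### C.2 Proof of Corollary 4.8

Identical clients with a common start remain identical, so DECA acts as a single deterministic method. It resets its moments at every visit.

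Suppose the gradients seen so far in a visit are nonnegative multiples of $w$. By induction over the inner steps, each coordinate of the first moment and of the normalized discrepancy is either zero or has the sign of that coordinate of $w$. The step is the negative of the first moment, scaled coordinatewise by positive numbers. So (1) holds with $m=1$, and Theorem 4.7(a) applies. The argument for BAdam is the same without the discrepancy. $\square$

### C.3 Proof of Proposition 4.9

Put $\lambda=2\varepsilon$, $\mu=\lambda\Lambda_d/L$ and $a=\eta/\mu\ge1/B$. We construct $f(x)=\lambda\mu\,\Phi((x-x^0)/\mu)$. On $\Phi$, the method takes sign steps of length $a$ from the origin.

Write block $k$ as $(z_k,y_{1,k},\dots,y_{B,k})$. For each permutation $\pi$ and each $0\le s<B$, define three points. The listed coordinates equal $a$, and all others vanish.

- $X(\pi,s)$: the coordinates $z_{\pi(i)}$ and $y_{i,\pi(i)}$ for $i\le s$.
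- $Y(\pi,s)$: the coordinates $y_{i,\pi(i)}$ for all $i$, and $z_{\pi(i)}$ for $i>s$.
- $Z(\pi,s)$: the coordinates $y_{i,\pi(i)}$ for all $i$, and $z_{\pi(i)}$ for $i\le s$.

At these points prescribe the gradient of $\ell=-B^{-1}\sum_kz_k$, with two changes. At $X(\pi,s)$, give every $y_{s+1,k}$ the derivative $-1/B^2$. At $Y(\pi,s)$, change the derivative of $z_{\pi(s+1)}$ to $+1/B$.

This prescription is well defined. The $y$-coordinates of an $X$-point determine $s$. Those of a $Y$-point or $Z$-point determine $\pi$, and then the $z$-coordinates determine its type and $s$.

Prescribe the values $\ell$ if $a\le1$, and the values $0$ if $a>1$. Distinct points are at $\ell_\infty$ distance exactly $a$. Each prescribed gradient has $\ell_1$ norm in $[1,2]$ and differs from $\nabla\ell$ by at most $2/B\le2a$. Gradient differences are therefore at most $4a$. The value error in (5) is at most $2a^2$ if $a\le1$, and at most $2a\le2a^2$ if $a>1$.

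Lemma B.1 now gives $\Phi\ge-2$ with $\Phi(0)=0$. So $f$ is $L$-smooth and has initial gap at most $2\lambda\mu=8\Lambda_d\varepsilon^2/L\le\Delta$.

For any $\pi$, the first epoch follows the points $X(\pi,s)$ and ends at $Y(\pi,0)$. Later epochs alternate between the $Y$-points and the $Z$-points forever. At all these points, $\|\nabla f\|_*\ge\lambda=2\varepsilon$. $\square$

### C.4 Communication, Memory and Computation

In each round of ReBS, every tree edge carries at most one block in each direction. A client adds incoming sums into a single buffer. Beyond its model and the permutation, it stores $O(\max_kd_k)$ numbers. The output index in Corollary 4.4 can be drawn in advance, so no second copy of the model is needed. As in [2], this count excludes activations.

Our comparison with full-parameter descent counts block gradients. In a layered network, a single backward pass can produce all $B$ of them, so equal counts need not mean equal running time.
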